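# Exact Distributed Nash Equilibria in Input-Delayed Double-Integrator Graphical Games: Radius and Diameter Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the finite-horizon consensus game of double integrators with input delay has an exact Nash equilibrium in distributed strategies. Each agent has only the history of noise-free relative measurements of its neighbors, and the equilibrium must hold at every initial state. Let $T$ be the horizon and $\tau$ the delay, and let $\rho$ and $D$ be the radius and diameter of a connected undirected graph that is not complete. For all positive weights, no equilibrium exists if $\tau<T<(\rho+1)\tau$, and a continuous one exists if $T>(\rho+1)\tau$. For linear strategies and generic weights, the threshold is $(D+1)\tau$. For all positive weights, linear equilibria exist if $T>(D+3)\tau$, and they can approach the centralized team optimum as the delay vanishes. We also obtain linear equilibria for $T>(D+4)\tau$ when some, but not all, agents observe a constant-velocity leader. The performance indices are not modified.

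## I. Introduction

Vehicles or robots that must move together often serve different interests. A protocol for such a multi-agent system has two requirements. Each agent must be able to run it from local measurements, and no agent should gain by abandoning it. Differential graphical games (DGGs) [2] express the second requirement as a Nash equilibrium of local performance indices (PIs).

The classical open-loop and feedback equilibria [3] generally use the global state, and so violate the first requirement. Several ways around this have been studied. The open-loop equilibrium is approximated by distributed estimation in [4]. In [5], [6], the PIs are designed so that a distributed law becomes an equilibrium. In [7], [8], Nash equilibrium is replaced by another solution concept. Riccati-like conditions for discrete-time games in which each player observes some of the others are derived in [9].

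Jond [1] posed the distributed equilibrium problem for double integrators with input delay, a finite horizon, and both running and terminal PIs, and studied it through explicit optimal control problems on the edges. Those problems penalize differences of inputs, whereas the game penalizes each agent's own input. We work with the game itself and do not use the formulas of [1].

We allow the agents to remember their measurements and ask whether any distributed equilibrium exists. The results differ from the work above as follows.

1. For all positive weights on a noncomplete undirected graph, the critical horizon is $(\rho+1)\tau$. Between $\tau$ and this value, even approximate equilibrium fails by a fixed margin (Theorem 1).
2. For linear strategies and generic weights, the critical horizon is $(D+1)\tau$. For arbitrary positive weights, $T>(D+3)\tau$ suffices. In particular, the delay-free game always has an exact linear distributed equilibrium (Theorem 2).
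3. As the delay vanishes, such equilibria approximate any centralized linear control law of the relative initial states (Theorem 3).
4. Linear equilibria also exist for $T>(D+4)\tau$ with a constant-velocity leader seen by some but not all agents, even if only one agent sees it and can misreport its state (Theorem 4).

Several ingredients have earlier sources. That memory creates additional equilibria is classical [3]. Threat strategies appear in [10], and affine responses with a time lag in the incentive equilibria of Ehtamo and Hämäläinen [11]. Signaling through the plant goes back to [12], and checking a node through its neighbors appears in [13]. Our lower bounds use the indistinguishability argument of distributed computing [14]. Folk theorems on networks [15], [16] treat local monitoring in infinitely repeated games. Here the horizon is finite, the initial state is known only locally, and the last $\tau$ time units cannot be policed. The thresholds come from this final interval.

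Section II fixes notation and Section III defines the game. Section IV contains the results, Section V an example, and Section VI the conclusion. Supporting proofs are in the appendices.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ vertices, with neighbor sets $\mathcal N_i$ and distance $d$. Its radius is $\rho=\min_i\max_j d(i,j)$ and its diameter is $D=\max_{i,j}d(i,j)$.

Each edge has weights $\mu_{ij}=\mu_{ji}>0$ and $\omega_{ij}=\omega_{ji}>0$, with Laplacians $L$ and $L_T$, respectively. Each vertex has a weight $r_i>0$. Put $R=\operatorname{diag}(r_i)$ and $M=R^{-1}L$. The matrix $M$ is diagonalizable, zero is a simple eigenvalue, and the other eigenvalues are positive.

The weights are *generic* if every eigenvector $\phi$ of $M$ with a positive eigenvalue satisfies $\phi_i\ne0$ at every vertex and $\phi_i\ne\phi_j$ on every edge. This forces all eigenvalues to be simple. For fixed $R$, the condition holds for all $\mu$ outside a proper algebraic set (Appendix B).

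### B. Function Spaces

Let $H^1$ and $H^2$ be the Sobolev spaces on $[0,T]$. Let $\mathcal H_t$ consist of the functions in $H^2$ that vanish on $[0,t]$. Write $\partial=d/dt$, let $e_i$ be the $i$th unit vector, and set

$$\langle f,g\rangle_{ij}=\mu_{ij}\int_0^T(f^\top g+\dot f^\top\dot g)\,dt+\omega_{ij}(f^\top g+\dot f^\top\dot g)(T).$$

A *bump* in an interval is a smooth function compactly supported in its interior. For a scalar bump $b$,

$$\langle f,b\rangle_{ij}=\mu_{ij}\int_0^T b\,(1-\partial^2)f\,dt. \tag{1}$$

The letters $c,C$ denote positive constants that do not depend on the initial state or on a deviation.

## III. Differential Graphical Game

Player $i$ has state $x_i=(p_i,\dot p_i)\in\mathbb R^{2q}$ and dynamics $\ddot p_i(t)=u_i(t-\tau)$, where $0\le\tau<T$. The acceleration is square integrable and is zero before time $\tau$. As in [1], the PI is

$$J_i=\sum_{j\in\mathcal N_i}\omega_{ij}|x_i(T)-x_j(T)|^2+\int_0^T\Big(r_i|u_i(t-\tau)|^2+\sum_{j\in\mathcal N_i}\mu_{ij}|x_i-x_j|^2\Big)dt. \tag{2}$$

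Every agent is a player, except for the leader added in Theorem 4.

Choosing an input is equivalent to choosing the *displacement* from free motion,

$$w_i(t)=p_i(t)-p_i(0)-t\dot p_i(0),\qquad w_i\in\mathcal H_\tau.$$

Player $i$ measures $y_i=(x_j-x_i)_{j\in\mathcal N_i}\in H^1$ and has no other communication channel.

**Definition 1.** A *distributed strategy* is a map $\gamma_i:H^1\to\mathcal H_\tau$ such that $\gamma_i(y_i)$ up to time $t+\tau$ depends only on $y_i$ up to time $t$. If $\tau=0$, we require this with some positive lag. The strategy is *linear* if $\gamma_i$ is a bounded linear map. It is *regular* if $\gamma_i$ is locally Lipschitz and $\gamma_i(0)=0$.

By the method of steps, a profile of strategies and an initial state determine a unique outcome. This remains true when one player substitutes a fixed displacement for its strategy.

**Definition 2.** A profile of distributed strategies is a *distributed Nash equilibrium* if, at every initial state, no player $i$ can lower $J_i$ by substituting any $w_i\in\mathcal H_\tau$.

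A deviator may therefore know the entire initial state. The strategies may be designed offline from the graph and the weights.

For $\tau>0$, induction over steps gives three facts.

- **(F1)** On $[0,(k+1)\tau]$, the path $p_i$ depends only on the initial states within distance $k$ of $i$.
- **(F2)** If one player changes its displacement by an element of $\mathcal H_t$, the other paths are unchanged up to time $t+\tau$.
- **(F3)** Translating all initial positions by the same vector translates the outcome by that vector.

We have $J_i=B_i(p,p)$ for the positive semidefinite form

$$B_i(p,\tilde p)=r_i\int_0^T\ddot p_i^\top\ddot{\tilde p}_i\,dt+\sum_{j\in\mathcal N_i}\langle p_i-p_j,\tilde p_i-\tilde p_j\rangle_{ij}.$$

Hence

$$J_i(p+\delta)-J_i(p)=2B_i(p,\delta)+B_i(\delta,\delta). \tag{3}$$

Put $G_i(p,h)=B_i(p,he_i)$, and define

$$\Phi(p,\tilde p)=\sum_iG_i(p,\tilde p_i)=\sum_i r_i\int_0^T\ddot p_i^\top\ddot{\tilde p}_i\,dt+\sum_{\{i,j\}\in\mathcal E}\langle p_i-p_j,\tilde p_i-\tilde p_j\rangle_{ij}.$$

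The form $\Phi$ is symmetric, and it is coercive on $\mathcal H_t^N$. Call $p$ *stationary on $[t,T]$* if $G_i(p,h)=0$ for all $i$ and all $h\in\mathcal H_t$. This is the open-loop Nash condition on that interval.

**Lemma 1.** *Let $t<T$.*

*(i) A path is stationary on $[t,T]$ if and only if it satisfies there*

$$R\,\partial^4p+L(1-\partial^2)p=0, \tag{4}$$

*with $R\ddot p+L_T\dot p=0$ and $R\,\partial^3p=L\dot p+L_Tp$ at time $T$. Such a path is analytic on $[t,T]$ and is determined there by $x(T)$. Every path on $[0,t]$ has exactly one stationary continuation.*

*(ii) There is a polynomial $\chi$ such that every stationary path satisfies, on $[t,T]$ and for every $i$,*

$$\chi(\partial)p_i=\bar p:=\frac{\sum_jr_jp_j}{\sum_jr_j}. \tag{5}$$

*(iii) Let the weights be generic and let $p$ be stationary. If one $p_i$ vanishes on a subinterval, then $p=0$ on $[t,T]$. If $(1-\partial^2)(p_j-p_i)$ vanishes on a subinterval for one edge, then all agents coincide on $[t,T]$.*

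The proof is in Appendix A. By (5), any short piece of one agent's stationary path reveals the weighted mean of the whole network.

On a complete graph, every player measures all relative initial states. The stationary continuation from time $\tau$ is then a linear distributed equilibrium.

## IV. Main Results

**Theorem 1.** *Let $\tau>0$ and suppose that $\mathcal G$ is not complete.*

*(a) If $\tau<T<(\rho+1)\tau$, there is no distributed Nash equilibrium. More precisely, there is $c>0$ with the following property. For every distributed profile and every $a>0$, some player can gain more than $ca^2$ at some initial state with $\max_j|x_j(0)|\le a$.*

*(b) If $T>(\rho+1)\tau$, there is a distributed Nash equilibrium with continuous strategies and $\gamma_i(0)=0$. Its outcome reaches exact consensus before time $T$.*

**Theorem 2.** *(a) If the weights are generic, $\mathcal G$ is not complete, and $\tau<T<(D+1)\tau$, there is no distributed Nash equilibrium in regular strategies.*

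*(b) If the weights are generic and $T>(D+1)\tau$, there is one in linear strategies.*

*(c) For arbitrary positive weights, there is one in linear strategies if $T>(D+3)\tau$.*

*Parts (b) and (c) include $\tau=0$.*

The PIs are sums over the $q$ coordinates, so scalar equilibria can be applied coordinatewise. We take $q=1$ in all constructions and in the next statement. Let $Z$ be $\mathbb R^{2N}$ modulo the states with $x_1=\dots=x_N$, and let $z\in Z$ be the class of $x(0)$.

**Theorem 3.** *Fix $T$, the graph, and arbitrary positive weights. Let $a^*:Z\to L^2([0,T];\mathbb R^N)$ be linear and let $\nu>0$. For every sufficiently small $\tau\ge0$, there is a linear distributed Nash equilibrium with*

$$\|\ddot p-a^*(z)\|_{L^2}\le\nu|z|\qquad\text{for all }z.$$

*In particular, for small $\tau$ there is such an equilibrium whose total PI is at most $1+\nu$ times the centralized delay-free minimum, at every initial state.*

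For the last result, add a leader $0$ with $\ddot p_0=0$, which has no strategy. A player adjacent to it is called *pinned*. A pinned player also measures $x_0-x_i$, and its PI includes this edge with positive weights. The symbols $\mathcal G$, $\mathcal N_i$, and $D$ still refer to the connected graph of players.

**Theorem 4.** *Suppose that some, but not all, players are pinned. Let $\rho_0$ be the largest distance from the leader to a player. For arbitrary positive weights, there is no distributed Nash equilibrium if $\tau<T<(\rho_0+1)\tau$, and there is a linear one if $T>(D+4)\tau$.*

Theorems 1–3 are proved below, and Theorem 4 in Appendix D.

### A. Nonexistence

Set

$$t_e=\max(\tau,T-\tau),\qquad k=\lfloor t_e/\tau\rfloor,\qquad I=\big(t_e,\min(T,(k+1)\tau)\big).$$

The interval $I$ is nonempty. By (F2), nobody responds to a deviation in $\mathcal H_{t_e}$. Every equilibrium outcome is therefore stationary on $[t_e,T]$.

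*Proof of Theorem 1(a).* Suppose that no player can gain more than $g$ at any initial state with $\max_j|x_j(0)|\le a$. Apply (3) to multiples of $h\in\mathcal H_{t_e}$. The outcome $p$ at any such state then satisfies

$$|G_i(p,h)|\le C\sqrt g\,\|h\|_{H^2}.$$

Let $\tilde p$ be the stationary continuation of $p$ from $t_e$. Since $\Phi(p-\tilde p,p-\tilde p)=\Phi(p,p-\tilde p)$, coercivity gives $\|p-\tilde p\|_{H^2}\le C\sqrt g$.

The paths $p$ and $\tilde p$ have the same weighted mean at $t_e$. By (5), this mean is a linear function of $\tilde p_i|_I$. That function is bounded, because stationary paths on $[t_e,T]$ form a finite-dimensional space.

Consider two such initial states that differ only at an agent $j$, and suppose that $d(i,j)>k$ for some $i$. By (F1), their outcomes $p,p'$ satisfy $p_i=p_i'$ on $I$. Consequently,

$$|\bar p(t_e)-\bar p'(t_e)|\le C\sqrt g, \tag{6}$$

where $C$ does not depend on the profile.

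If $T\ge2\tau$, then $k<\rho$, so every $j$ has such an $i$. Start from the zero state and translate the agents, one at a time, by the same vector of length $a$. By (F3), the mean moves by $a$ in total. Thus $a\le NC\sqrt g$.

If $T<2\tau$, then $t_e=\tau$ and $k=1$. Choose nonadjacent $i,j$ and translate only $j$. Motion is free up to $\tau$, so the mean moves by $ar_j/\sum_lr_l$, and (6) applies.

In both cases $g/a^2$ is bounded below by a positive constant. ∎

**Remark 1.** Open-loop strategies, which use only $y_i(0)$, never respond to a deviation. For them, the argument with $t_e=\tau$ applies at every horizon. A noncomplete graph therefore has no distributed open-loop equilibrium for any $T>\tau$.

*Proof of Theorem 2(a).* Suppose that a regular equilibrium exists. Here $k<D$. Choose $i,j$ with $d(i,j)=D$, and take an initial state that is nonzero at $j$ and zero elsewhere.

The zero initial state has the zero outcome, so (F1) gives $p_i=0$ on $I$. Lemma 1(iii) then gives $p=0$ on $[t_e,T]$. We propagate this backward.

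Suppose that $p=0$ on $[t,T]$ for some $t>\tau$, and put $t'=\max(\tau,t-\tau)$. Let a player $l$ change its displacement by $\varepsilon h$, with $h\in\mathcal H_{t'}$. Call the resulting change of the outcome $\delta$.

Local Lipschitz continuity gives $\|\delta\|_{H^2}=O(|\varepsilon|)$. To see this, proceed over the finitely many steps of length $\tau$. At each step, extend the measurement difference obtained so far as a constant and use causality.

By (F2), the other players' changes vanish on $[0,t]$. Since $p=0$ on $[t,T]$, they contribute nothing to $B_l(p,\delta)$. By (3), the change in $J_l$ is

$$2\varepsilon G_l(p,h)+O(\varepsilon^2).$$

It is nonnegative for both signs of $\varepsilon$, so $G_l(p,h)=0$. Thus $p$ is stationary on $[t',T]$, and it vanishes there by analyticity.

After finitely many repetitions, $x(\tau)=0$. Hence $x(0)=0$, a contradiction. ∎

### B. A Relay Protocol

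The constructions share one protocol. Agents transmit initial states through small motions. Since all neighbors see the same motion, the neighbor that supplied a value can check how it was relayed.

Choose a nonempty set of sources $\mathcal S\subseteq\mathcal V$, and times

$$\tau\max_{v\in\mathcal S,\ i\in\mathcal V}d(i,v)<t_0<t_1<T-\tau.$$

Fix a smooth cutoff $\vartheta$ equal to $0$ on $[0,t_0]$ and to $1$ on $[t_1,T]$.

Put $\mathcal S_i=(\mathcal S\cup\mathcal N_i)\setminus\{i\}$. For each $v\in\mathcal S_i$, choose a *parent* $\pi(i,v)\in\mathcal N_i$ that is one step closer to $v$. Choose pairwise disjoint closed intervals $I_{iv}\subset(\tau,t_0)$. When $d(i,v)\ge2$, require $I_{iv}$ to start more than $\tau$ after $I_{\pi(i,v),v}$ ends. The bound on $t_0$ makes this possible. Let $\psi_{iv}$ be a column of two $L^2$-orthonormal bumps in $I_{iv}$, and fix $\varepsilon>0$.

Agent $i$ sends messages $m_{iv}\in\mathbb R^2$, whose true values are $m^*_{iv}=x_v(0)-x_i(0)$. A *plan* consists of linear maps $F_i$ from the vector $m_i=(m_{iv})_v$ to $\mathcal H_{t_0}$. Define

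$$A_i(m_i)=\varepsilon\sum_{v\in\mathcal S_i}m_{iv}^\top\psi_{iv}+F_i(m_i),\qquad \hat m_{iv}=\frac1\varepsilon\int_{I_{iv}}w_i\psi_{iv}\,dt,$$

with the convention $\hat m_{vv}=0$. Every neighbor $j$ of $i$ can compute $\hat m_i$. Indeed, it knows $w_j$, and $w_i-w_j$ is the integral of the measured relative velocity minus its initial value.

The strategy of agent $i$ is

$$m_{iv}=\hat m_{\pi(i,v),v}+x_{\pi(i,v)}(0)-x_i(0),\qquad w_i=A_i(m_i)+\sum_{l\in\mathcal N_i}b_{il}. \tag{7}$$

Here $b_{il}$ is the *response* of $i$ to its neighbor $l$. It is a bump in $(t_1+\tau,T)$, specified below in terms of the residuals

$$\xi_{lv}=\hat m_{lv}-\hat m_{\pi(l,v),v}-x_{\pi(l,v)}(0)+x_l(0),\qquad \zeta_l=w_l-A_l(\hat m_l).$$

The parent $\pi(l,v)$ knows $\xi_{lv}$, and every neighbor of $l$ knows $\zeta_l$. The spacing of the intervals makes the message rule causal with delay $\tau$.

If $l$ follows (7), then $\xi_l=0$ and $\zeta_l$ is the sum of its own responses, whatever the others do. In each construction, the response to such an agent will be zero. The outcome $P$ without deviations thus has displacements $A_i(m_i^*)$.

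Now let one player $i$ deviate arbitrarily. Write the outcome as $P+\delta$, and put $\delta m=\hat m-m^*$. If $v\ne i$ and the chain of parents from $l$ to $v$ contains $i$, then $\delta m_{lv}=\xi_{iv}$. Otherwise $\delta m_{lv}=0$. Since $\delta_l=A_l(\delta m_l)+\zeta_l$, we obtain

$$B_i(P,\delta)=B_i\big(P,A(\delta m)\big)+G_i(P,\zeta_i)+\sum_{j\in\mathcal N_i}\langle P_j-P_i,b_{ji}\rangle_{ij}. \tag{8}$$

### C. Continuous Equilibria

*Proof of Theorem 1(b).* Take $\mathcal S=\{o\}$, where $\max_id(i,o)=\rho$. Use the plan

$$F_i(m_i)(t)=\vartheta(t)\,[1\ \ t]\,m_{io}\quad(i\ne o),\qquad F_o=0.$$

On $[t_1,T]$, every $P_i$ equals the free motion of $o$.

Fix a nonzero bump $\beta$ in $W=(t_1+\tau,T)$ and a gain $K>0$. Define

$$n_{ji}=\|\zeta_i\|_{H^2[0,t_1]}+\sum_{v:\,\pi(i,v)=j}|\xi_{iv}|,$$

$$b_{ji}=\kappa_{ji}\beta,\qquad \kappa_{ji}=\Big(Kn_{ji}\big(n_{ji}+|\hat m_i|+|y_j(0)|\big)\Big)^{1/2}. \tag{9}$$

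These responses use measurements only up to $t_1$, and they vanish if $i$ follows (7). The strategies are continuous and vanish at zero.

Let $i$ deviate, and put $n=\max_jn_{ji}$. Then $|\delta m|\le Cn$. We bound the three terms of (8), with constants independent of $K$.

The last term is zero, because $P$ is in consensus on $W$.

For the first term, note that $m_i^*$ contains $x_j(0)-x_i(0)$ for every $j\in\mathcal N_i$, and so determines $m_{jo}^*$. Hence $\ddot P_i$ and $P_j-P_i$ are linear in $m_i^*$, apart from the signals of $j$ in the intervals $I_{jv}$ with $v\in\mathcal N_j\setminus\{o\}$. On those intervals, $A_i(\delta m_i)$ and $A_j(\delta m_j)$ both vanish. Therefore

$$|B_i(P,A(\delta m))|\le Cn|m_i^*|.$$

The middle term involves only $[0,t_1]$, and the signals just excluded are linear in $y_j(0)$. Therefore

$$|G_i(P,\zeta_i)|\le C\|\zeta_i\|_{H^2[0,t_1]}\Big(|m_i^*|+\sum_{j\in\mathcal N_i}|y_j(0)|\Big).$$

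Using $|m_i^*|\le|\hat m_i|+Cn$ and (9), we find

$$|B_i(P,\delta)|\le C\Big(n(n+|\hat m_i|)+\sum_{j\in\mathcal N_i}n_{ji}|y_j(0)|\Big)\le\frac CK\sum_{j\in\mathcal N_i}\kappa_{ji}^2. \tag{10}$$

For the quadratic term, $\|\delta_i\|_{L^2}\le C\|\ddot\delta_i\|_{L^2}$. On $W$, each neighbor's change $\delta_j$ is $\kappa_{ji}\beta$ plus an affine function. Since $\beta$ is not affine,

$$B_i(\delta,\delta)\ge c\sum_{j\in\mathcal N_i}\|\delta_j\|_{L^2(W)}^2\ge c'\sum_{j\in\mathcal N_i}\kappa_{ji}^2 \tag{11}$$

for some $c'>0$. For large $K$, (3), (10), and (11) show that no deviation is profitable at any initial state. ∎

### D. Linear Equilibria

Take $\mathcal S=\mathcal V$. Each $m_i^*$ is now an invertible linear function of $z$, so any linear map $Z\to\mathcal H_{t_0}^N$ defines a plan.

Call a plan *admissible* if $P$ is stationary on $[t_1,T]$ and its terminal state is a consensus only when $z=0$. By Lemma 1(i), free motion until $t_1$ followed by the stationary continuation gives an admissible plan.

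We regard each term of (8) as a linear function of $z$, that is, as an element of the dual space $Z^*$. The first term has the form

$$B_i(P,A(\delta m))=\sum_{v\in\mathcal S_i}\xi_{iv}^\top\Lambda_{iv},\qquad \Lambda_{iv}\in(Z^*)^2,$$

with fixed $\Lambda_{iv}$. For a bump $b$, define $E_{ij}b\in Z^*$ by

$$(E_{ij}b)(z)=\langle P_j-P_i,b\rangle_{ij}.$$

We choose linear responses that make (8) identically zero. By (3), this rules out every profitable deviation, however large.

*Proof of Theorem 2(b).* Take an admissible plan and put $W=(t_1+\tau,T)$.

The map $E_{ij}$ sends the bumps in $W$ onto $Z^*$. Otherwise some $z\ne0$ annihilates its range. By (1), we would have $(1-\partial^2)(P_j-P_i)=0$ on $W$ for this $z$. Lemma 1(iii) would then contradict admissibility. Fix a linear right inverse $E_{ij}^+$.

By stationarity, $\Gamma_ih:=G_i(P,h)\in Z^*$ depends only on $h|_{[0,t_1]}$. Set

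$$b_{ji}=-E_{ij}^+\Big(\sum_{v:\,\pi(i,v)=j}\xi_{iv}^\top\Lambda_{iv}+\frac1{|\mathcal N_i|}\Gamma_i\zeta_i\Big). \tag{12}$$

This is a bounded linear function of the measurements of $j$ up to $t_1$. It vanishes if $i$ follows (7). Substitution into (8) gives $B_i(P,\delta)=0$. ∎

For nongeneric weights, the maps $E_{ij}$ need not be onto. We repair this by perturbing the plan in two earlier intervals.

Let $T>(D+3)\tau$, choose $t_1<T-3\tau$, and start from an admissible plan. Choose open intervals $W_1,W_2,W_3$ in $(0,T)$. Require $W_1$ to start after $t_1+\tau$, and each of the others to start more than $\tau$ after the preceding one ends. Let $\mathcal B_3$ be the space of bumps in $W_3$, and put

$$O_i=\sum_{j\in\mathcal N_i}E_{ij}\mathcal B_3\subseteq Z^*.$$

Choose finitely many pairwise disjoint closed intervals $U_\alpha\subset W_1\cup W_2$, each with an owner $i_\alpha\in\mathcal V$ and a label $\ell_\alpha\in Z^*$. Arrange that the labels owned by each $i$ in $W_1$ form a basis of $Z^*$, and that those in $W_2$ form a basis of $O_i$. Let $Y$ solve

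$$R\,\partial^4Y+L(1-\partial^2)Y=\sum_\alpha\ell_\alpha(z)\mathbf 1_{U_\alpha}e_{i_\alpha} \tag{13}$$

with zero Cauchy data at $T$. Add $\varepsilon\vartheta Y$ to the plan. Since $Y=0$ after $W_2$, the spaces $O_i$ do not change. From now on, $P$, $E_{ij}$, and $\Lambda_{iv}$ refer to the new plan.

For $n=1,2$, let $\mathcal B_n$ consist of the bumps in $W_n$ that have zero integral over every $U_\alpha$.

**Lemma 2.** *For every $i$ and $j\in\mathcal N_i$, we have $E_{ij}\mathcal B_1=Z^*$. For every $i$, we have $\sum_{j\in\mathcal N_i}E_{ij}\mathcal B_2=Z^*$.*

The proof is in Appendix C.

*Proof of Theorem 2(c).* Integration by parts and (13) give

$$G_i(P,h)=\Gamma_ih+\varepsilon\sum_{\alpha:\,i_\alpha=i}\ell_\alpha\int_{U_\alpha}h\,dt, \tag{14}$$

where $\Gamma_i$ is bounded and depends only on $h|_{[0,t_1]}$.

Suppose that $i$ owns $U_\alpha\subset W_n$. By Lemma 2 if $n=1$, and by the definition of $O_i$ if $n=2$, we can write

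$$\ell_\alpha=\sum_{j\in\mathcal N_i}E_{ij}\beta_{j\alpha},\qquad \beta_{j\alpha}\in\mathcal B_{n+1}.$$

Choose $E_{ij}^+$ with values in $\mathcal B_1$. Define $b_{ji}$ as the right side of (12) plus

$$-\varepsilon\sum_{\alpha:\,i_\alpha=i}\Big(\int_{U_\alpha}\zeta_i\,dt\Big)\beta_{j\alpha}.$$

Each term acts more than $\tau$ after the measurements that it uses.

Every response vanishes on $[0,t_1]$ and has zero integral over every $U_\alpha$. An agent that follows (7) therefore triggers no response, even while it responds to a deviator. So (8) applies, and by (14) its terms cancel. ∎

### E. Performance

*Proof of Theorem 3.* Take $t_0$ close to $0$ and $t_1$ close to $T$. Use zero acceleration before $t_0$, the acceleration $a^*(z)$ on $[t_0,t_1]$, and the stationary continuation afterward.

To estimate the last part, write this path as $p^f+h$, where $p^f$ moves freely after $t_1$ and $h\in\mathcal H_{t_1}^N$. Stationarity gives $\Phi(h,h)=-\Phi(p^f,h)$, and so

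$$c\|\ddot h\|_{L^2}^2\le C|z|\max_t\big(|h(t)|+|\dot h(t)|\big)\le C|z|\sqrt{T-t_1}\,\|\ddot h\|_{L^2}.$$

The constants are uniform in $t_0,t_1$. Since $Z$ is finite-dimensional, the acceleration of the plan tends to $a^*$ in operator norm as $t_0\to0$ and $t_1\to T$. Fix these times so that the error is below $\nu/3$.

Next add $\varepsilon'\vartheta(t)[1\ \ t](x_i(0)-x_1(0))$ to each displacement on $[0,t_1]$, and recompute the stationary continuation. The map from $z$ to the relative state at $t_1$ changes by $\varepsilon'$ times an invertible map. It is thus invertible for all but finitely many $\varepsilon'$. By Lemma 1(i), a suitable small $\varepsilon'$ gives an admissible plan with error below $2\nu/3$.

For $\tau<\min\{t_0/D,(T-t_1)/3\}$, apply the construction of Theorem 2(c) to this plan. The signals and the term $\varepsilon\vartheta Y$ change the acceleration by $O(\varepsilon)|z|$, so a small $\varepsilon$ proves the first assertion.

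Finally, the delay-free minimizer of $\sum_iJ_i$ is linear in $z$, and its value is a positive definite quadratic form on $Z$. The second assertion follows from the first, with a smaller tolerance, by continuity of the PIs. ∎

## V. Illustrative Example

Take the graph of the example in [1], a star with center $1$ and leaves $0,2,3$. Let $\mu_{10}=1$, $\mu_{12}=0.7$, $\mu_{13}=0.5$, $r_i=1$, and $\tau=0.5$. The terminal weights may be any positive numbers.

First let all four agents be players, so that $\rho=1$ and $D=2$. An eigenvector with eigenvalue $\lambda>0$ satisfies $\mu_{1l}(\phi_l-\phi_1)=\lambda\phi_l$ at each leaf $l$. If $\phi_1=0$, then at most one leaf entry is nonzero because the weights are distinct, and the equation at the center forces $\phi=0$. Hence $\phi_1\ne0$. The leaf equations then give $\phi_l\ne0$ and $\phi_l\ne\phi_1$, so the weights are generic. Theorems 1 and 2 give the following.

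| Horizon | Distributed Nash equilibria |
|---|---|
| $0.5<T<1$ | None exists. |
| $1<T<1.5$ | A continuous one exists, but no regular one. |
| $T>1.5$ | A linear one exists. |

If agent $0$ is instead a constant-velocity leader, then $D=\rho_0=2$. Theorem 4 excludes equilibria for $0.5<T<1.5$ and gives a linear equilibrium for $T>3$. This includes the horizon $T=8$ used in [1], although the leader there accelerates.

The middle regime can be long. On a path with $N\ge3$ players and generic weights, it is $(\lfloor N/2\rfloor+1)\tau<T<N\tau$.

## VI. Conclusion

With memory, exact Nash equilibrium and distributed control are compatible in the double-integrator consensus game. On a noncomplete undirected graph without a leader, the radius determines the horizon needed by general strategies. For generic weights, the diameter determines the horizon needed by linear strategies.

The equilibria use exact measurements and may have large gains. We do not claim subgame perfection. The critical horizons themselves remain open, as do the exact linear thresholds for nongeneric weights and for games with a leader. One-way sensing and accelerating leaders are also not covered.

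## Appendix A: Stationary Paths

We prove Lemma 1. Testing stationarity against bumps gives (4) in the sense of distributions. Thus $p$ solves a constant-coefficient ordinary differential equation and is analytic. Integration by parts against general $h\in\mathcal H_t$ gives the two terminal conditions, and also the converse.

Together with $x(T)$, these conditions fix all Cauchy data at $T$. In particular, a stationary path that ends in consensus is a common affine motion. Existence and uniqueness of the continuation follow from coercivity of $\Phi$. This proves (i).

Summing the rows of (4) and of the terminal conditions shows that $\bar p$ is affine. Decompose $p=\bar p\mathbf 1+\sum_{\lambda>0}p^\lambda$ along the eigenspaces of $M$. Then

$$\chi_\lambda(\partial)p^\lambda=0,\qquad \chi_\lambda(s)=s^4+\lambda(1-s^2).$$

Put $\chi=\prod_{\lambda>0}(\chi_\lambda/\lambda)$. Since $\chi(s)=1+O(s^2)$, the operator $\chi(\partial)$ fixes affine functions. It annihilates every $p^\lambda$, which proves (ii).

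The polynomials $s^4$, $1-s^2$, and the distinct $\chi_\lambda$ are pairwise coprime. Indeed, $\chi_\lambda(0)=\lambda$, $\chi_\lambda(\pm1)=1$, and $\chi_\lambda-\chi_{\lambda'}=(\lambda-\lambda')(1-s^2)$. Hence $p_i=0$ on an interval implies $\bar p=0$ and $p_i^\lambda=0$ for every $\lambda$. Likewise,

$$(1-\partial^2)(p_j-p_i)=0\ \text{ on an interval}\quad\Longrightarrow\quad p_j^\lambda=p_i^\lambda\ \text{ for every }\lambda>0. \tag{A.1}$$

For generic weights, either conclusion forces every $p^\lambda$ to vanish. This proves (iii). ∎

## Appendix B: Generic Weights

Related genericity results for Laplacians appear in [17]. We give a direct proof of the version used here.

Let $r=(r_i)_i$. By the Hautus test, the condition at vertex $i$ holds exactly when the rows $e_i^\top M^n$, $0\le n<N$, are independent. Apply the same test on the invariant hyperplane $r^\top\phi=0$. The condition at an edge then holds exactly when $r^\top$ and the rows $(e_i-e_j)^\top M^n$, $0\le n<N-1$, are independent.

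The corresponding determinants are polynomials in $\mu$, and we must show that none is identically zero. Every edge lies in a spanning tree, and the other weights can be set to zero. It therefore suffices to find generic weights on any tree.

We use induction, starting from a single vertex. Attach a leaf $v$ to a vertex $u$ of a generically weighted tree, using a small weight $\varepsilon$.

The old positive eigenvalues are simple, so their eigenvectors vary continuously and retain the old conditions. The equation $\varepsilon(\phi_v-\phi_u)=\lambda r_v\phi_v$, with $\phi_u\ne0$, gives $\phi_v\ne0$ and $\phi_v\ne\phi_u$.

There is one new positive eigenvalue, which tends to zero with $\varepsilon$. Its normalized eigenvector satisfies $r^\top\phi=0$. Up to sign, it therefore tends to a vector that is a positive constant on the old tree and negative at $v$. Its entries are nonzero for small $\varepsilon$. For any edge $\{i,j\}$, sum the eigenvalue equations over the side $\mathcal V'$ that does not contain $v$, where $i\in\mathcal V'$. This gives

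$$\mu_{ij}(\phi_i-\phi_j)=\lambda\sum_{l\in\mathcal V'}r_l\phi_l\ne0.\qquad∎$$

## Appendix C: Ranges of the Response Maps

We prove Lemma 2. First,

$$\sum_iO_i=Z^*. \tag{C.1}$$

Indeed, suppose that $z$ annihilates every $O_i$. By (1) and (A.1), all agents coincide on $W_3$. The unperturbed plan then ends in consensus, so $z=0$.

Next suppose that $z$ annihilates $E_{ij}\mathcal B_n$, where $n\in\{1,2\}$. By (1) and linear algebra, $(1-\partial^2)(P_j-P_i)$ is a linear combination of the indicators $\mathbf 1_{U_\alpha}$ on $W_n$. This function is continuous, because $P$ is $C^3$ there. Hence

$$(1-\partial^2)(P_j-P_i)=0\quad\text{on }W_n. \tag{C.2}$$

Take $U_\alpha\subset W_n$, with left endpoint $t_\alpha$ and owner $l$. Just to the right of $t_\alpha$, the path $P$ differs from its analytic continuation from the left by $\varepsilon\ell_\alpha(z)\Theta(t-t_\alpha)$. Here $\Theta$ has zero Cauchy data at $0$ and solves

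$$R\,\partial^4\Theta+L(1-\partial^2)\Theta=e_l. \tag{C.3}$$

If $\ell_\alpha(z)\ne0$, then (C.2) gives $(1-\partial^2)(\Theta_j-\Theta_i)=0$. The zero initial data then imply $\Theta_j=\Theta_i$.

For $l=i$ this is impossible, since $\partial^4\Theta_i(0)=1/r_i$ and $\partial^4\Theta_j(0)=0$. Thus all labels owned by $i$ in $W_n$ vanish at $z$. For $n=1$ they form a basis of $Z^*$, which proves the first assertion.

Now let $z$ annihilate $E_{ij}\mathcal B_2$ for every $j\in\mathcal N_i$. Suppose that $\ell_\alpha(z)\ne0$ for some $U_\alpha\subset W_2$ with owner $l\ne i$. Then $\Theta_j=\Theta_i$ for all $j\in\mathcal N_i$. Row $i$ of (C.3) becomes a homogeneous scalar equation with zero initial data, so $\Theta_i=0$.

However, the Laplace transform of $\Theta_i$ is the rational function

$$\frac1s\Big[\big(s^4R+(1-s^2)L\big)^{-1}\Big]_{il}.$$

For $0<s<1$, the matrix being inverted is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is entrywise positive. The rational function is therefore nonzero, a contradiction.

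All labels in $W_2$ thus vanish at $z$, and (C.1) gives $z=0$. ∎

## Appendix D: Games With a Leader

We prove Theorem 4. Measure states relative to the leader, so that $Z=\mathbb R^{2N}$ in the constructions. For a pinned player $i$, the form $B_i$ gains the term $\langle p_i,\tilde p_i\rangle_{i0}$, and the diagonals of $L,L_T$ gain $\mu_{i0},\omega_{i0}$. The matrix $L$ is now positive definite. Lemma 1(i) and (A.1) remain valid, and there is no zero mode.

*Nonexistence.* With $t_e,k,I$ as in Section IV-A, an equilibrium outcome is stationary on $[t_e,T]$. In the original coordinates, Appendix A gives $\chi(\partial)p_i=p_0$ there. Since $\rho_0\ge2$, we have $k<\rho_0$. By (F1), some $p_i|_I$ is independent of the leader's initial state, a contradiction.

*Existence.* Start from free motion until $t_1$, followed by the stationary continuation. This plan ends at the leader's state only if $z=0$. Perturb it by (13).

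Lemma 2 still holds, using only edges between players. For (C.1), suppose that all players coincide on $W_3$. The equation of an unpinned player gives $\partial^4P_i=0$. Since $s^4$ and $\chi$ are coprime, $P=0$ on $W_3$, and hence $z=0$. The rest of Appendix C is unchanged.

We relay the leader's state as if it came from a leaf attached to a pinned player. All relay distances are at most $D+1$, so $T>(D+4)\tau$ leaves enough time. The only new difficulty is that the pinned player's report has no parent able to respond. It suffices to make the coefficient $\Lambda$ of each such report zero. The proof of Theorem 2(c) then cancels all remaining terms of (8).

*Case 1: at least two players, say $1$ and $2$, are pinned.* Relay two copies $0',0''$ of the leader's state, starting at these players. Use the first copy in the plan. For $i=1,2$, add

$$g_i^\top(m_{i0'}-m_{i0''})$$

to $F_i$, where $g_i$ is a column of two bumps in $W_1$. This leaves $P$ unchanged.

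Require $B_2(P,ge_1)=0$ for all $z$ and for each component $g$ of $g_1$. By (1), this asks for orthogonality to a finite-dimensional space of continuous functions on $W_1$. No nontrivial combination of the indicators $\mathbf 1_{U_\alpha}$ in $W_1$ is continuous, so the corresponding integrals $\int_{U_\alpha}g$ can still be prescribed freely. By (14), $G_1(P,g)$ can be any element of $Z^*$. The same holds with the two players interchanged.

The added terms change $\Lambda_{10'}$ by $G_1(P,g_1)$ and $\Lambda_{20''}$ by $-G_2(P,g_2)$, componentwise. We can therefore make both coefficients zero.

*Case 2: only player $1$ is pinned.* For $\eta\in\mathbb R^2$, let $z_\eta$ be the state in which $x_0(0)-x_i(0)=\eta$ for all players. Let $w(z)$ be the displacement of $P(z)$. A reporting error $\eta'$ produces $A(\delta m)=w(z_{\eta'})$. We must therefore arrange that

$$\eta'^\top\Lambda_{10}(z)=B_1\big(P(z),w(z_{\eta'})\big)=0\qquad\text{for all }z,\eta'. \tag{D.1}$$

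Define the $2\times2$ matrix $Q$ by $Q\eta=\Lambda_{10}(z_\eta)$, and write $\bar\eta(t)=[1\ \ t]\eta$. Since $P(z_\eta)=w(z_\eta)-\bar\eta\mathbf 1$,

$$\eta'^\top Q\eta=B_1\big(w(z_\eta),w(z_{\eta'})\big)-\langle\bar\eta,w_1(z_{\eta'})\rangle_{10}. \tag{D.2}$$

At $\varepsilon=0$, the matrix $Q$ is symmetric and negative definite. To see this, put $\Psi=\Phi-B_1$. This form consists of the terms of $\Phi$ that do not involve player $1$. It is positive semidefinite and annihilates common affine motions. Stationarity gives $\Phi(P(z_\eta),w(z_{\eta'}))=0$, and so

$$\eta'^\top Q\eta=-\Psi\big(w(z_\eta),w(z_{\eta'})\big).$$

If $\eta^\top Q\eta=0$, then $w_l(z_\eta)=0$ for all $l\ne1$. Equation (4) at a neighbor of $1$ gives $(1-\partial^2)w_1=0$ on $[t_1,T]$. The data at $t_1$ are zero, so $w_1=0$. Equation (4) at player $1$ then gives $\eta=0$, proving definiteness.

For small $\varepsilon>0$, the matrix $Q$ changes by $O(\varepsilon)$. Its antisymmetric part comes only from the last term of (D.2). The two moments $\int b\,dt$ and $\int tb\,dt$ of a bump can be prescribed freely. By (1), we can thus remove the antisymmetric part by adding to $F_1$ a bump in $(t_0,t_1)$ that depends linearly on $m_{10}$, with coefficients of size $O(\varepsilon)$. Fix $\varepsilon$ so small that the resulting symmetric matrix $Q$ is negative definite.

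Finally, choose bumps $\beta_1,\beta_2$ in $(t_0,t_1)$ such that $\beta_1e_1,\beta_2e_1$ are $B_1$-orthonormal and $B_1$-orthogonal to all $P(z)$ and $w(z)$. This is possible because the latter paths span a finite-dimensional space. Add to $F_1$ the term

$$[\beta_1\ \ \beta_2]\,f(z),\qquad f(z)=-(-Q)^{-1/2}\Lambda_{10}(z).$$

Since $f(z_{\eta'})=(-Q)^{1/2}\eta'$, the bilinear expression in (D.1) changes by

$$f(z_{\eta'})^\top f(z)=-\eta'^\top\Lambda_{10}(z).$$

Thus (D.1) holds for the corrected plan. Both corrections are supported in $(t_0,t_1)$, so Lemma 2 and the form of (14) are unaffected. Computing the responses from this final plan completes the proof. ∎

## References

[1] H. B. Jond, "Distributed differential graphical game for control of double-integrator multi-agent systems with input delay," arXiv:2310.10392, 2023.

[2] K. G. Vamvoudakis, F. L. Lewis, and G. R. Hudas, "Multi-agent differential graphical games: Online adaptive learning solution for synchronization with optimality," *Automatica*, vol. 48, 2012.

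[3] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[4] W. Lin, C. Li, Z. Qu, and M. A. Simaan, "Distributed formation control with open-loop Nash strategy," *Automatica*, vol. 106, 2019.

[5] M. Liu, Y. Wan, V. G. Lopez, F. L. Lewis, G. A. Hewer, and K. Estabridis, "Differential graphical game with distributed global Nash solution," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[6] Y.-Y. Qian, M. Liu, Y. Wan, F. L. Lewis, and A. Davoudi, "Distributed adaptive Nash equilibrium solution for differential graphical games," *IEEE Trans. Cybern.*, vol. 53, 2023.

[7] V. G. Lopez, F. L. Lewis, M. Liu, and Y. Wan, "Beyond Nash solutions for differential graphical games," *IEEE Trans. Autom. Control*, vol. 68, pp. 5791–5797, 2023.

[8] A. Roy and P. V. Reddy, "Output feedback guaranteed cost equilibrium in networked multi-agent linear-quadratic difference games," arXiv:2608.21568, 2026.

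[9] Janani S K, K. Gupta, U. Topcu, and D. Fridovich-Keil, "Interleaved information structures in dynamic games: A general framework with application to the linear-quadratic case," arXiv:2603.18407, 2026.

[10] B. Tolwinski, A. Haurie, and G. Leitmann, "Cooperative equilibria in differential games," *J. Math. Anal. Appl.*, vol. 119, 1986.

[11] H. Ehtamo and R. P. Hämäläinen, "Incentive strategies and equilibria for dynamic games with delayed information," *J. Optim. Theory Appl.*, vol. 63, 1989.

[12] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[13] J. Shneidman and D. C. Parkes, "Specification faithfulness in networks with rational nodes," in *Proc. ACM PODC*, 2004.

[14] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[15] J. Renault and T. Tomala, "Repeated proximity games," *Int. J. Game Theory*, vol. 27, 1998.

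[16] A. Benso, "A folk theorem for indefinitely repeated network games," arXiv:2507.10148, 2025.

[17] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," *SIAM J. Appl. Math.*, vol. 78, 2018.
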